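\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Es{\mathbb{E}^\star}
\def\cP{\mathcal{P}}
\def\cL{\mathcal{L}}
\def\cR{\mathcal{R}}
\def\cD{\mathcal{D}}
\def\cE{\mathcal{E}}
\def\hb{\hat\beta}
\def\dinv{\delta_0^{\rm inv}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\title{$C_p$ and exactly unbiased estimators of the invariant loss\\ for elliptically symmetric distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of the invariant loss in multivariate regression when the errors are elliptically symmetric, with unknown scale matrix and unknown generator. Boisbunon, Canu, Fourdrinier, Strawderman and Wells proposed a $C_p$-type criterion for this model. Its unbiasedness holds under an auxiliary distribution instead of the sampling distribution, and only for functions of the least squares estimator. We remove both restrictions. With the scale matrix normalized to have determinant one, the loss of every Lipschitz estimator, whatever its dependence on the residuals, has an estimator that is exactly unbiased under all elliptical densities with finite variance. It has minimum variance, and it is in closed form for functions of the least squares estimator. The construction uses a fractional integral on the cone of positive definite matrices. We then show that the sample size condition is optimal, that the closed form criterion characterizes elliptical symmetry, and that the normalization of the loss is forced.
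\end{abstract}

\section{Introduction}

Many model selection rules retain, among several fitted models, the one with the smallest estimated loss. The $C_p$ of \cite{mallows} and, in Gaussian regression, the AIC of \cite{akaike} are of this kind, and their usual justification is unbiasedness. As the law of the errors is seldom known, one would like this justification to hold for a large family of distributions at once.

We work with the multivariate linear regression model
\begin{equation}\label{eq:model}
Y=X\beta+\varepsilon,\qquad \varepsilon=W\Sigma^{1/2},
\end{equation}
where $Y$ is $n\times m$, the design $X$ is a known $n\times p$ matrix of rank $p\ge1$, and $\Sigma$ is an unknown positive definite matrix. Viewed as a vector of $\R^{nm}$, the matrix $W$ has an unknown spherically symmetric law, with no atom at zero and with $\tau^2=\E[W_{11}^2]<\infty$. A scalar factor can be moved freely between $W$ and $\Sigma$, so there is no loss of generality in assuming throughout that
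\begin{equation}\label{eq:det}
\det\Sigma=1 .
\end{equation}
This is the normalization advocated by \cite{paindaveine}. Writing $\|M\|_A^2=\tr(MAM^t)$, and $\|M\|$ when $A$ is the identity, the invariant loss of an estimator $\hb$ is
\begin{equation}\label{eq:loss}
L=\|X\hb-X\beta\|^2_{\Sigma^{-1}} .
\end{equation}
For $m=1$ it is the quadratic prediction loss.

\citet[Theorem 4]{bcfsw}, building on \cite{fw}, showed that for $m=1$ the loss estimator underlying $C_p$ stays unbiased under all spherical laws. For general $m$ and $n>p+m+1$, their Theorem 7 proposes
\begin{equation}\label{eq:old}
\dinv=(n-p-m-1)\,\|Y-X\hb\|^2_{S^{-1}}+2\dv_Y(X\hb)-nm
\end{equation}
as an estimator of $L/\tau^2$, where $S$ is the residual sum of squares matrix of the full model. This statistic is akin to the modified $C_p$ of \cite{fujikoshi}. The guarantee, however, is weaker than for $m=1$. If $\varepsilon$ has density $f(\|\varepsilon\|^2_{\Sigma^{-1}})$, let $\Es$ be the expectation obtained on replacing the generator $f$ by $F/\tau^2$, where $F(t)=\frac12\int_t^\infty f$. It is $\Es[\dinv]$, and not $\E[\dinv]$, that is matched with $\E[L/\tau^2]$. The difference does not vanish with the sample size (see Section \ref{sec:links}). In addition, both theorems require $\hb$ to be a function of the least squares estimator. This excludes robust $M$-estimators, as well as shrinkage rules tuned with the residuals.

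The expectation $\Es$ comes from the elliptical versions of the identities of \cite{stein} and \cite{haff}, due to \cite{ks} and \cite{fsw}, and it has remained the basic tool of the subject. \cite{cf} develop risk estimates for general estimators of a mean matrix under elliptical noise, and \cite{hfm} extend the Stein--Haff identity to singular $S$. To draw conclusions under the sampling distribution, one either restricts the generator through bounds on $F/f$, or moves to a loss that depends on the data \citep{fs15,fhm}. We know of no earlier estimator of the invariant loss that is unbiased under the sampling distribution for all generators when $m\ge2$.

This article makes three contributions.
\begin{itemize}
\item Section \ref{sec:framework} treats functions of the least squares estimator. We give a closed form estimator of $L$ that is exactly unbiased under every law in \eqref{eq:model} as soon as $n\ge p+m+1$. For $m=1$ it is the usual $C_p$ estimator of loss.
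\item Section \ref{sec:general} contains the main result, Theorem \ref{thm:main}. It gives an exactly unbiased estimator of $L$, free of the generator, for estimators $\hb$ that depend on all the data. It rests on Stein and Stein--Haff identities in which $\Es$ does not appear.
\item Section \ref{sec:sharp} shows that these results are sharp. For $m\ge2$ the condition $n\ge p+m+1$ is necessary, and for $p\ge\max(m,2)$ the closed form criterion is valid only under elliptical laws. The factor $1/\tau^2$, which plays no role in ranking models, cannot be kept when the generator is unknown. We show that it can be restored for Student errors with known degrees of freedom.
\end{itemize}

\section{The invariant loss in the loss estimation framework}\label{sec:framework}

\subsection{Unbiasedness and the canonical form of the model}

For $q\ge0$, let $\cE_q$ be the family of laws \eqref{eq:model} in which $W$ has a density and $\E\|W\|^{2+q}<\infty$. The \emph{Gaussian laws} are those for which the entries of $W$ are independent $\mathcal N(0,\tau^2)$. Their row covariance $\Omega=\tau^2\Sigma$ ranges over the whole cone $\cP$ of positive definite $m\times m$ matrices, and $\tau^2=(\det\Omega)^{1/m}$.

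\begin{definition}[Unbiasedness]
A statistic $\delta(Y)$ is an unbiased estimator of $L$ over a family of error laws if, for every law of the family and every $\beta$, it is integrable and $\E[\delta]=\E[L]$.
\end{definition}

Put $k=n-p$. Let $(Q_1\;Q_2)$ be an orthogonal matrix whose first $p$ columns span the column space of $X$, and set
\[
Z=Q_1^tY,\qquad U=Q_2^tY,\qquad S=U^tU,\qquad \theta=Q_1^tX\beta .
\]
The matrix obtained by stacking $Z-\theta$ and $U$ has the law of $\varepsilon$, and $\|W\|^2=\|Z-\theta\|^2_{\Sigma^{-1}}+\|U\|^2_{\Sigma^{-1}}$. Any estimator can be written $Q_1^tX\hb=Z+g(Z,U)$, least squares corresponding to $g=0$. With $G=g^tg$,
\begin{equation}\label{eq:decomp}
\E[L]=pm\,\tau^2+2\,\E\bigl[\tr\{(Z-\theta)\Sigma^{-1}g^t\}\bigr]+\E\bigl[\tr(\Sigma^{-1}G)\bigr].
\end{equation}

Let $\cL H(\Lambda)=\int e^{-\tr\Lambda S}H(S)\,dS$ be the Laplace transform on symmetric matrices, and let $w(S)=(\det S)^{(k-m-1)/2}$ on $\cP$, with $w=0$ elsewhere. Under a Gaussian law with $k\ge m$, the matrix $S$ is independent of $Z$ and has a Wishart distribution:
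\begin{equation}\label{eq:wishart}
\E[\psi(S)]=\frac{\cL(w\psi)(\Lambda)}{\cL w(\Lambda)},\qquad
\Lambda=(2\Omega)^{-1},\qquad \cL w(\Lambda)\propto(\det\Lambda)^{-k/2}.
\end{equation}
Define
\[
a=k-m-1+\frac2m,\qquad
\hat\tau^2=\frac{(\det S)^{1/m}}{2}\prod_{j=1}^m\frac{\Gamma\bigl(\frac{k-j+1}2\bigr)}{\Gamma\bigl(\frac{k-j+1}2+\frac1m\bigr)} .
\]
The product of the Wishart density and $\hat\tau^2/\tau^2$ is the Wishart density with $k+2/m$ degrees of freedom. The inverse of a Wishart matrix with $\nu>m+1$ degrees of freedom has mean $\Omega^{-1}/(\nu-m-1)$. Hence, under Gaussian laws,
\begin{equation}\label{eq:moments}
\E[\hat\tau^2]=\tau^2\qquad\text{and, if } a>0,\qquad \E[a\,\hat\tau^2S^{-1}]=\Sigma^{-1}.
\end{equation}
The condition $a>0$ means $k\ge1$ when $m=1$, and $k\ge m+1$ when $m\ge2$.

\subsection{Unbiased loss estimation for functions of the least squares estimator}

We recall the Stein-type identity of \cite{fw}, in the form stated by \citet[Theorem 5]{bcfsw}. If $g=g(Z)$ is weakly differentiable and both expectations exist, then
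\begin{equation}\label{eq:fw}
\E\bigl[\tr\{(Z-\theta)\Sigma^{-1}g^t\}\bigr]=\frac1{km}\,\E\bigl[\|U\|^2_{\Sigma^{-1}}\dv_Zg\bigr].
\end{equation}

\begin{thm}[Closed form unbiased estimator of loss]\label{thm:closed}
Let $a>0$ and let $g=g(Z)$ be weakly differentiable. The statistic
\begin{equation}\label{eq:closed}
\delta=\hat\tau^2\bigl\{pm+2\dv_Zg+a\,\|g\|^2_{S^{-1}}\bigr\}
\end{equation}
satisfies $\E[\delta]=\E[L]$ under every law \eqref{eq:model}, with or without a density, for which $\|g\|^2$ and $\|U\|^2\dv_Zg$ are integrable.
\end{thm}

\begin{proof}
Let $r=\|U\|_{\Sigma^{-1}}$. The matrix $U\Sigma^{-1/2}/r$ is uniform on the unit sphere of $\R^{km}$ and independent of $(Z,r)$. Both $\hat\tau^2/r^2$ and $\hat\tau^2S^{-1}$ are functions of this matrix. Their means therefore do not depend on the law of $W$, and can be read from \eqref{eq:moments}:
\[
\E[\hat\tau^2\mid Z,r]=\frac{r^2}{km},\qquad \E[a\,\hat\tau^2S^{-1}\mid Z,r]=\Sigma^{-1}.
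\]
It follows that the three terms of $\delta$ are integrable and that
\[
\E[\delta\mid Z,r]=\frac{r^2}{km}\,(pm+2\dv_Zg)+\tr(\Sigma^{-1}G).
\]
Since $\E[r^2]=km\tau^2$, the result follows from \eqref{eq:fw} and \eqref{eq:decomp}.
\end{proof}

\subsection{Links with $C_p$ and with $\Es$-unbiasedness}\label{sec:links}

We have $\|Y-X\hb\|^2_{S^{-1}}=\|g\|^2_{S^{-1}}+m$ and $\dv_Y(X\hb)=pm+\dv_Zg$. In the original variables, \eqref{eq:closed} is thus
\[
\delta=\hat\tau^2\Bigl\{\Bigl(n-p-m-1+\frac2m\Bigr)\|Y-X\hb\|^2_{S^{-1}}+2\dv_Y(X\hb)-nm+(m-1)(m+2)\Bigr\}.
\]
For $m=1$ we get $\hat\tau^2=S/(n-p)$ and $\delta=\hat\tau^2C_p$, which is Theorem 4 of \cite{bcfsw}. For the purpose of selection, $\delta$ differs from \eqref{eq:old} only by the term $2/m$ in the weight given to the fit.

\begin{remark}[The bias of $\dinv$]
For least squares, \eqref{eq:old} equals $pm-m(m+1)$ whereas $\E[L/\tau^2]=pm$. The constant $m(m+1)$, which does not affect selection, must therefore be added to \eqref{eq:old} as printed in the arXiv version. The corrected statistic is still biased under the sampling distribution. Take Student errors with $\nu>2$ degrees of freedom, that is, $W=\tau\sqrt V N$ with $N$ standard Gaussian and $V=(\nu-2)/\chi^2_\nu$ independent of $N$. For $\hb=0$ the corrected statistic is $(k-m-1)\|Z\|^2_{S^{-1}}-pm$. Conditioning on $V$ shows that its mean is
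\[
\E[V^{-1}]\,\frac{L}{\tau^2}=\frac{\nu}{\nu-2}\,\frac L{\tau^2}.
\]
So it is exact for the full model, but inflates the loss of the null model by a factor that does not depend on $n$.
\end{remark}

\section{Unbiased loss estimators for general regression estimators}\label{sec:general}

When $g$ depends on $U$, the conditioning argument of Theorem \ref{thm:closed} fails. We replace multiplication by $\hat\tau^2$ with an operator $K$ that multiplies the Gaussian expectation of an arbitrary statistic by $\tau^2$. The main difficulty is to show that $S^{-1}Kh$ is integrable under every generator. In this section $k\ge m+1$, the smallest eigenvalue of $S$ is denoted by $\lambda(S)$, and $C$ is a constant that may change from line to line.

\subsection{The Riesz integral of order $1/m$}

We use two classical facts. First, there is a tempered distribution $\cR$, supported by the closure of $\cP$, whose Laplace transform is $(\det\Lambda)^{-1/m}$ for all complex symmetric $\Lambda$ with real part in $\cP$ (\citealp{garding}; \citealp[Chapter VII]{fk}). Secondly, the tempered distributions supported by the closure of $\cP$ form a convolution algebra, on which $\cL$ is injective and multiplicative \citep{vladimirov}.

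For $H$ vanishing outside $\cP$, we have
\[
(\cR*H)(S)=\int_0^SH(t)\,dt\quad(m=1),\qquad
(\cR*H)(S)=\frac1\pi\int_{\R^2}H(S-vv^t)\,dv\quad(m=2).
\]
For $m\ge3$, Gindikin's theorem shows that $\cR$ is not a positive measure \citep[Chapter VII]{fk}, so that $\cR*H$ cannot be bounded by comparison with $\cR*1$. The next lemma provides a substitute.

Write $S=(t/m)I_m+S_0$, where $t=\tr S$ and $S_0$ has trace zero, and normalize Lebesgue measure so that $dS=dt\,dS_0$. For $m=1$, $dS_0$ is a unit mass. Let $d=m(m+1)/2$.

\begin{lem}\label{lem:riesz}
Let $H$ be measurable, bounded by a polynomial, and zero outside $\cP$. Then $\cR*H$ is a function, and $e^{-\tr AS}(\cR*H)$ belongs to $L^1\cap L^2$ for every $A\in\cP$. Moreover, for almost every $t>0$,
\begin{equation}\label{eq:slice}
\int_{\{S\in\cP:\,\tr S=t\}}\frac{|\cR*H|}{\lambda(S)}\,dS_0\;\le\;C\,t^{d-1}\sup_{\tr S\le2t}|H(S)|,
\end{equation}
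where $C$ depends only on $m$.
\end{lem}

\begin{proof}
\emph{Step 1: two determinant inequalities.} Let $A\in\cP$, let $T$ be real symmetric, and let $\zeta_1,\dots,\zeta_m$ be the eigenvalues of $A+iT$. Choose a unitary matrix $O$ such that $O^*(A+iT)O$ is triangular. Then ${\rm Re}\,\zeta_j=(O^*AO)_{jj}>0$, and Hadamard's inequality gives $\prod_j{\rm Re}\,\zeta_j\ge\det A$. In particular
\begin{equation}\label{eq:det1}
|\det(A+iT)|\ge\det A .
\end{equation}
Also, by H\"older's inequality with $m$ equal exponents,
\begin{equation}\label{eq:det2}
\int_\R|\det(A+iT+i\omega I_m)|^{-2/m}d\omega
\le\prod_{j=1}^m\Bigl(\int_\R\frac{d\omega}{|\zeta_j+i\omega|^2}\Bigr)^{1/m}
\le\pi(\det A)^{-1/m}.
\end{equation}

\emph{Step 2: an $L^2$ bound on slices.} Put $H_A=e^{-\tr AS}H$ and $\Phi_A=e^{-\tr AS}(\cR*H)$. Their Fourier transforms satisfy
\[
\widehat\Phi_A(T)=\det(A+iT)^{-1/m}\,\widehat H_A(T).
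\]
By \eqref{eq:det1} and Plancherel's theorem, $\Phi_A\in L^2$. As $\Phi_A=e^{-\tr AS/2}\Phi_{A/2}$ vanishes outside the cone, the Cauchy--Schwarz inequality gives $\Phi_A\in L^1$.

Write $T=\omega I_m+T_0$ with $T_0$ of trace zero, so that $\tr TS=\omega t+\tr T_0S_0$. Let $\widetilde\Phi_A(t,T_0)$ be the Fourier transform of $\Phi_A$ in $S_0$ alone. Fourier inversion in $\omega$, the Cauchy--Schwarz inequality and \eqref{eq:det2} give, for almost all $(t,T_0)$,
\[
|\widetilde\Phi_A(t,T_0)|^2\le\frac{(\det A)^{-1/m}}{4\pi}\int_\R|\widehat H_A(\omega I_m+T_0)|^2\,d\omega .
\]
Assume now that $|H|\le1$, so that $\int|H_A|^2dS\le C(\det A)^{-(m+1)/2}$. Integrating in $T_0$ and using Plancherel's theorem on both sides, we get, for almost every $t$,
\begin{equation}\label{eq:energy}
\int_{\tr S=t}e^{-2\tr AS}\,|\cR*H|^2\,dS_0\le C\,(\det A)^{-1/m-(m+1)/2}.
\end{equation}

\emph{Step 3: decay near the boundary of the cone.} Keep $|H|\le1$ and let $t\in[1/2,1]$. For $j\ge0$, set
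\[
B_j=\{S\in\cP:\ \tr S=t,\ \lambda(S)\le2^{-j}\}.
\]
Apply \eqref{eq:energy} with $A=I_m+2^jvv^t$, whose determinant is $1+2^j$, and average over $v$ uniform on the unit sphere of $\R^m$. By Fubini's theorem, the averaged inequality holds for almost every $t$.

Let $S\in B_j$, and let $v_0$ be a unit eigenvector for $\lambda(S)$. If $\|v-v_0\|\le2^{-j/2}$, then
\[
v^tSv\le2\lambda(S)+2\|v-v_0\|^2\le4\cdot2^{-j},
\]
and so $\tr AS\le5$. Such vectors $v$ have probability at least $2^{-j(m-1)/2}/C$. Therefore
\[
\int_{B_j}|\cR*H|^2\,dS_0\le C\,2^{j(m-1)/2}\,2^{-j/m-j(m+1)/2}=C\,2^{-j(1+1/m)} .
\]

The slice $B_0$ has volume proportional to $t^{d-1}$. The set $B_0\setminus B_j$ is a translate of the slice of $\cP$ of trace $t-m2^{-j}$, which is empty when this number is not positive. Hence $B_j$ has volume at most $C2^{-j}$. On $B_0$ we have $1/\lambda\le\sum_{j\ge0}2^{j+1}1_{B_j}$, and the Cauchy--Schwarz inequality yields
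\[
\int_{B_0}\frac{|\cR*H|}{\lambda}\,dS_0\le C\sum_{j\ge0}2^j\,2^{-j/2}\,2^{-j(1+1/m)/2}=C\sum_{j\ge0}2^{-j/(2m)}<\infty .
\]

\emph{Step 4: localization and scaling.} As $\cR$ is supported in $\{\tr S\ge0\}$, the restriction of $\cR*H$ to $\{\tr S<1\}$ is unchanged when $H$ is replaced by $H1_{\{\tr S\le1\}}$. Step 3 thus bounds the left side of \eqref{eq:slice} by $C\sup_{\tr S\le1}|H|$, for general $H$ and almost every $t\in[1/2,1]$. Finally, comparing Laplace transforms shows that $(\cR*H)(cS)=c\,\{\cR*H(c\,\cdot)\}(S)$ for $c>0$. Letting $c$ run over the integer powers of $2$ gives \eqref{eq:slice}.
\end{proof}

Let $h(Z,U)$ be measurable and bounded by a polynomial. The average of $h(Z,OU)$ over a uniform orthogonal $k\times k$ matrix $O$ is a function $\bar h(Z,S)$. It is a version of $\E[h\mid Z,S]$ under every law \eqref{eq:model}. For $S\in\cP$ we define
\begin{equation}\label{eq:K}
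Kh(Z,S)=\frac{\bigl(\cR*\{w\,\bar h(Z,\cdot)\}\bigr)(S)}{2\,w(S)} .
\end{equation}
Lemma \ref{lem:riesz} applies because $k\ge m+1$. The map $H_A\mapsto\Phi_A$ is bounded on $L^2$, so $Kh$ has a version that is jointly measurable in $(Z,S)$. On matrices, $K$ acts entry by entry. It involves neither the parameters nor the generator.

\begin{lem}\label{lem:K}
Suppose that $|h|\le C(1+\|Y\|)^s$ for some $s\ge0$.
\begin{enumerate}
\item[(i)] Under Gaussian laws, $\E[Kh\mid Z]=\tau^2\,\E[h\mid Z]$.
\item[(ii)] If $W$ has a density, then
\[
\E\Bigl[\frac{|Kh|}{\lambda(S)}\Bigm|\|W\|\Bigr]\le C\,(1+\|W\|)^s,
\]
where $C$ may depend on $h$, $\theta$ and $\Sigma$. In particular, $S^{-1}Kh$ is integrable if $\E\|W\|^s<\infty$, and $Kh$ is integrable if $\E\|W\|^{s+2}<\infty$.
\end{enumerate}
\end{lem}

\begin{proof}
Part (i) follows from \eqref{eq:wishart}, since $\frac12(\det\Lambda)^{-1/m}=\tau^2$.

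For (ii), note that, by \eqref{eq:det}, the substitution $S\mapsto\Sigma^{1/2}S\Sigma^{1/2}$ preserves $dS$ and $w$. It commutes with convolution by $\cR$, as Laplace transforms show, and it changes $\lambda(S)$ by a factor bounded above and below. We may thus assume $\Sigma=I_m$.

Given $Z$ and $\tr S=t$, the matrix $U$ is then uniform on a sphere. The conditional law of $S$ is the same as in the Gaussian case, and has density $Ct^{1-km/2}w(S)$ with respect to $dS_0$. On $\{\tr S\le2t\}$ we have $w\le(2t)^{km/2-d}$. The powers of $t$ cancel in \eqref{eq:slice}, and we obtain
\[
\E\Bigl[\frac{|Kh|}{\lambda(S)}\Bigm|Z,\ \tr S=t\Bigr]\le C\sup_{\tr S\le2t}|\bar h(Z,S)|\le C(1+\|W\|)^s,
\]
because $\|W\|^2=\|Z-\theta\|^2+t$. The exceptional pairs $(Z,t)$ form a Lebesgue null set, which has probability zero. The last assertions follow from $\|S^{-1}\|\le\sqrt m/\lambda(S)$ and $\lambda(S)\le C\|W\|^2$.
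\end{proof}

The passage from Gaussian to elliptical laws relies on a known completeness argument \citep[see for instance][]{fs16}.

\begin{lem}\label{lem:transfer}
Fix $\theta$ and $\Sigma$. Suppose that a function $\Xi(Y)$ is integrable with mean zero under the Gaussian law, for every $\tau>0$. Then it has mean zero whenever $W$ has a density and $\Xi$ is integrable.
\end{lem}

\begin{proof}
The average $\Xi^\circ(r)$ of $\Xi$ over $\{\|W\|=r\}$ does not depend on the law of $W$. By assumption, $\int_0^\infty\Xi^\circ(r)\,r^{nm-1}e^{-r^2/(2\tau^2)}dr=0$ for all $\tau>0$. Uniqueness of the Laplace transform gives $\Xi^\circ=0$ almost everywhere, and $\E[\Xi]=\E[\Xi^\circ(\|W\|)]=0$.
\end{proof}

\begin{remark}[$K$ replaces $\Es$]
If $|h|\le C(1+\|Y\|)^q$, then $\E[Kh]=\tau^2\,\Es[h]$ on $\cE_q$. Indeed, let $b(r)=r^{2-nm}\int_0^rh^\circ(s)s^{nm-1}ds$. Polar coordinates and Fubini's theorem give $\E[b(\|W\|)]=\tau^2\Es[h]$. Since $\Es=\E$ for Gaussian laws, Lemma \ref{lem:transfer} applies to $Kh-b(\|W\|)$.
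\end{remark}

\subsection{Stein-type identities under the sampling distribution}

Let $\mathcal O$ be the open set of pairs $(Z,U)$ such that $U$ has rank $m$. For an $m\times m$ matrix function $G$, define $\cD G=U^t\nabla_UG$, that is,
\[
(\cD G)_{il}=\sum_{\alpha=1}^k\sum_{j=1}^mU_{\alpha i}\,\frac{\partial G_{jl}}{\partial U_{\alpha j}} .
\]
Bounds on derivatives are understood almost everywhere.

\begin{thm}[Stein and Stein--Haff identities without $\Es$]\label{thm:id}
Let $k\ge m+1$ and let the error law belong to $\cE_q$. Let $g$ and $G$ be locally Lipschitz matrix functions on $\mathcal O$, of sizes $p\times m$ and $m\times m$, such that
\begin{equation}\label{eq:growth}
|\dv_Zg|\le C(1+\|Y\|)^q,\qquad \|g\|^2+\|G\|+\|\cD G\|\le C(1+\|Y\|)^{q+2}.
\end{equation}
Then all the following expectations exist, and
\begin{align}
\E\bigl[\tr\{(Z-\theta)\Sigma^{-1}g^t\}\bigr]&=\E\bigl[K(\dv_Zg)\bigr],\label{eq:stein}\\
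\E\bigl[\Sigma^{-1}G\bigr]&=\E\bigl[S^{-1}K(aG+\cD G)\bigr].\label{eq:haff}
\end{align}
\end{thm}

\begin{proof}
Integrability follows from \eqref{eq:growth} and Lemma \ref{lem:K}(ii). None of the integrands involves $\tau$, so by Lemma \ref{lem:transfer} it suffices to treat Gaussian laws. Gaussian integration by parts in $Z$, for fixed $U$, shows that the left side of \eqref{eq:stein} is $\tau^2\E[\dv_Zg]$. Lemma \ref{lem:K}(i) then gives \eqref{eq:stein}. To prove \eqref{eq:haff}, we fix $Z$ outside a null set and put $M=K(aG+\cD G)$.

\emph{Step 1: integration by parts in $U$.} For fixed $i$ and $l$, the vector field $U\mapsto(U_{\alpha i}G_{jl})_{\alpha,j}$ is bounded by a polynomial. Where $U$ has rank $m$, its divergence is $(kG+\cD G)_{il}$. The matrices of lower rank form a closed set of codimension $k-m+1\ge2$. Any compact part of this set can be removed by cutoff functions whose gradients tend to zero in $L^1$, so it does not contribute to the distributional divergence. Gaussian integration by parts gives, for every $\Lambda=(2\Omega)^{-1}$ in $\cP$,
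\begin{equation}\label{eq:ibp}
\E[\,2S\Lambda G\mid Z\,]=\E[\,kG+\cD G\mid Z\,].
\end{equation}

\emph{Step 2: a differential equation.} Let $\partial$ be the matrix of operators $\frac12(1+\delta_{ij})\,\partial/\partial S_{ij}$, acting by matrix multiplication, and define $\partial_\Lambda$ likewise. For a matrix $\Psi$ of tempered distributions supported by the closed cone,
\[
\cL(\partial\Psi)=\Lambda\,\cL\Psi,\qquad \cL(S\Psi)=-\partial_\Lambda\cL\Psi .
\]
Let $J=\cL(w\bar G)$. Since $\partial_\Lambda\Lambda=\frac{m+1}2I_m$, the product rule and \eqref{eq:ibp} give
\begin{align*}
-2\,\partial_\Lambda(\Lambda J)&=-(m+1)J+\int2S\Lambda\bar G\,w\,e^{-\tr\Lambda S}dS\\
&=\cL\bigl(w\,\{(k-m-1)\bar G+\overline{\cD G}\}\bigr).
\end{align*}
Now let $\Phi=w\,KG$, extended by zero outside $\cP$, so that $\cL\Phi=\frac12(\det\Lambda)^{-1/m}J$. Using $\partial_\Lambda\log\det\Lambda=\Lambda^{-1}$, we find
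\[
\cL(2S\,\partial\Phi)=-\partial_\Lambda\bigl\{(\det\Lambda)^{-1/m}\Lambda J\bigr\}
=\tfrac12(\det\Lambda)^{-1/m}\Bigl\{\tfrac2mJ-2\,\partial_\Lambda(\Lambda J)\Bigr\}=\cL(wM).
\]
Hence $2S\,\partial\Phi=wM$ as distributions. On the open cone $\cP$, this means
\begin{equation}\label{eq:pde}
2\,\partial\Phi=w\,S^{-1}M .
\end{equation}

\emph{Step 3: there is no boundary term.} Let $\eta(x)=\min\{1,(x-1)_+\}$ and
\[
\chi_j(S)=\eta\bigl(j\lambda(S)\bigr)\,\{1-\eta(\tr S/j)\}.
\]
These functions are Lipschitz with compact support in $\cP$. On $\cP$ they satisfy $\chi_j\to1$ and $\partial\chi_j\to0$ pointwise, and $\|\partial\chi_j\|\le C/\lambda(S)$ uniformly in $j$. As $\Phi$ and $wS^{-1}M$ are locally integrable on $\cP$, we may test \eqref{eq:pde} against $\chi_je^{-\tr\Lambda S}$:
\[
\int_\cP\chi_j\,S^{-1}M\,w\,e^{-\tr\Lambda S}dS=2\int_\cP(\chi_j\Lambda-\partial\chi_j)\,(KG)\,w\,e^{-\tr\Lambda S}dS .
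\]
By Lemma \ref{lem:K}(ii), the functions $S^{-1}M$, $KG$ and $KG/\lambda$ are integrable against $we^{-\tr\Lambda S}$ for almost every $Z$. Dominated convergence and Lemma \ref{lem:K}(i) give
\[
\E[S^{-1}M\mid Z]=2\Lambda\,\E[KG\mid Z]=\tau^2\Omega^{-1}\E[G\mid Z]=\Sigma^{-1}\E[G\mid Z].
\]
Taking expectations proves \eqref{eq:haff}.
\end{proof}

\subsection{Unbiased estimator of loss for the general case}

\begin{definition}[Regular estimator]
An estimator $\hb$ is regular of order $q$ if $g$ is locally Lipschitz on $\mathcal O$ and \eqref{eq:growth} holds with $G=g^tg$.
\end{definition}

Every Lipschitz function $\hb(Y)$ is regular of order $0$, because $\|\cD G\|\le C\|U\|\,\|g\|$. An example is soft thresholding at a level proportional to the norm of the residuals. The positive-part James--Stein rule $g=-\phi(x)Z$, with $x=\|Z\|^2_{S^{-1}}$, $\phi(x)=\min(1,c/x)$ and $c>0$, is also regular of order $0$. Indeed, $\dv_Zg=-pm\phi-2x\phi'$ and $\cD G=-4\phi\phi'\,Z^t(ZS^{-1}Z^t)Z$, while $|x\phi'|\le1$.

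\begin{thm}[Unbiased estimator of the invariant loss under an elliptical assumption]\label{thm:main}
Let $n\ge p+m+1$ and let $\hb(Y)$ be regular of order $q$. Then
\begin{equation}\label{eq:main}
\delta=K\bigl(pm+2\dv_Zg\bigr)+\tr\bigl\{S^{-1}K(aG+\cD G)\bigr\},\qquad G=g^tg,
\end{equation}
is an unbiased estimator of $L$ over $\cE_q$. In particular, if $\hb$ is Lipschitz, $\delta$ is unbiased under every elliptical density with finite variance.

Up to null sets, $\delta$ is the only function of $(Z,S)$ that is unbiased over the Gaussian laws. Under each law of $\cE_q$, it has the smallest variance among all estimators of $L$ that are unbiased over $\cE_q$.
\end{thm}

\begin{proof}
Under the Gaussian laws, $(Z,Z^tZ+S)$ is the natural statistic of an exponential family with open parameter set, so that $(Z,S)$ is complete. Lemma \ref{lem:K}(i) and \eqref{eq:moments} then show that $K1=\hat\tau^2$. Its mean is $\tau^2$ under every law \eqref{eq:model}, by the proof of Theorem \ref{thm:closed}. Substituting this, \eqref{eq:stein} and the trace of \eqref{eq:haff} in \eqref{eq:decomp} gives $\E[\delta]=\E[L]$.

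If $\delta'$ is unbiased over the Gaussian laws, completeness gives $\overline{\delta'}=\delta$ almost everywhere. This proves uniqueness. If $\delta'$ is unbiased over $\cE_q$, it also gives $\E[\delta'\mid Z,S]=\delta$ under each law of $\cE_q$, and the variance inequality follows from Jensen's inequality.
\end{proof}

When $g$ depends only on $Z$, we have $\cD G=0$ and $K$ acts as multiplication by $\hat\tau^2$. Formula \eqref{eq:main} then reduces to \eqref{eq:closed}.

\section{Limits of unbiased loss estimation}\label{sec:sharp}

\subsection{The sample size}

Together with Theorem \ref{thm:main}, the next result shows that, for $m\ge2$, all Lipschitz estimators have an unbiased estimator of loss if and only if $n\ge p+m+1$.

\begin{thm}[Necessity of the sample size condition]\label{thm:size}
If $m\ge2$ and $n\le p+m$, the loss of $\hb=0$ has no unbiased estimator, even over the Gaussian laws.
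\end{thm}

\begin{proof}
A statistic may ignore rows of $U$, so it is enough to treat $k=m$. Suppose that $\delta$ is unbiased for $L=\tau^2\tr(\theta\Omega^{-1}\theta^t)$.

For $I_m-\Omega\in\cP$, draw the rows of $\theta$ independently from $\mathcal N(0,I_m-\Omega)$. Then $Z$ is standard Gaussian and independent of $U$. The density of $(Z,U)$ is at most a constant times its density at $(\theta,\Omega)=(0,I_m)$, so $\delta$ remains integrable. The function $\psi(S)=\E[\delta\mid S]$ does not depend on $\Omega$. By Fubini's theorem, its mean is $p\tau^2(\tr\Omega^{-1}-m)$.

Thus $\psi_1=\psi/p+m\hat\tau^2$ has mean $\tau^2\tr\Omega^{-1}=(\det\Lambda)^{-1/m}\tr\Lambda$. By \eqref{eq:wishart}, $w\psi_1$ is locally integrable on the space of symmetric matrices, and
\[
\cL(w\psi_1)(\Lambda)\propto(\det\Lambda)^{-m/2-1/m}\tr\Lambda\qquad\text{for }\Lambda-I_m/2\in\cP .
\]
By injectivity of $\cL$, applied after multiplication by $e^{-\tr S}$, the function $w\psi_1$ is a nonzero multiple of the distribution
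\[
(\tr\partial)\{(\det S)^\gamma1_\cP\},\qquad \gamma=1/m-1/2 .
\]
If $m=2$, then $\gamma=0$, and this is a nonzero distribution supported by the boundary of $\cP$. If $m\ge3$, then $\gamma<0$, and on $\cP$ it equals $\gamma(\det S)^\gamma\tr S^{-1}$, which is not integrable near a boundary point of rank $m-1$. Either case contradicts local integrability.
\end{proof}

\subsection{The family of distributions}

\begin{thm}[Characterization of elliptical symmetry]\label{thm:char}
Let $p\ge\max(m,2)$ and $a>0$, and fix $\Sigma$. Let $\varepsilon$ be any random $n\times m$ matrix with a density and finite second moments. Suppose that, at $\beta=0$, the statistic \eqref{eq:closed} is integrable with mean $\E[L]$ for every design of rank $p$ and every Lipschitz $g(Z)$. Then $W=\varepsilon\Sigma^{-1/2}$ is spherically symmetric in $\R^{nm}$.
\end{thm}

\begin{proof}
Subtracting the identities for $g$ and $-g$ gives $\E[\tr(Z\Sigma^{-1}g^t)]=\E[\hat\tau^2\dv_Zg]$. Let $W_1=Z\Sigma^{-1/2}=Q_1^tW$, and let $\xi$ and $\xi'$ be $p\times m$ matrices with $\tr(\xi^t\xi')=0$. The real and imaginary parts of $g(Z)=\xi'\Sigma^{1/2}\exp\{i\tr(\xi^tW_1)\}$ are Lipschitz with zero divergence. Hence
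\[
\E\bigl[\tr(W_1^t\xi')\exp\{i\tr(\xi^tW_1)\}\bigr]=0 .
\]
The characteristic function of $W_1$ thus has no tangential derivative, and is constant on spheres.

Consequently, the characteristic function of $W$ takes the same value at any two matrices of equal norm whose columns lie in a common $p$-dimensional subspace of $\R^n$. Since $p\ge m$, every nonzero matrix is linked in this way to a matrix of rank one. Since $p\ge2$, any two matrices of rank one and equal norm are linked. The characteristic function of $W$ therefore depends only on the norm.
\end{proof}

\subsection{The scale of the loss}

One may ask whether some other statistic is exactly unbiased for the target $L/\tau^2$ of \eqref{eq:old}. The answer is negative, and no rescaling that depends on the generator can succeed.

\begin{thm}[Necessity of the normalization]\label{thm:scale}
\leavevmode
\begin{enumerate}
\item[(i)] Let $\hb$ be Lipschitz. If $L/\tau^2$ has an unbiased estimator over $\cE_0$, then $g(\cdot,0)=0$. Among Lipschitz functions of the least squares estimator, this leaves only least squares itself.
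\item[(ii)] Let $\kappa$ be a positive function of the law of $\varepsilon$. If $\kappa L$ has an unbiased estimator over $\cE_0$ both for $\hb=0$ and for least squares, then $\kappa$ depends only on $\Sigma$.
\end{enumerate}
\end{thm}

\begin{proof}
Fix $\theta$ and $\Sigma$. The mean of a statistic is affine under mixing of the laws of $W$, and so is $\tau^2$.

(i) Let $\varrho(v)$ be the value of $\E[L]$ under the Gaussian law with $\tau^2=v$. Unbiasedness under two Gaussian laws and under their equal mixture requires
\[
\frac12\Bigl\{\frac{\varrho(v)}v+\frac{\varrho(v')}{v'}\Bigr\}=\frac{\varrho(v)+\varrho(v')}{v+v'},
\quad\text{that is,}\quad
(v-v')\Bigl\{\frac{\varrho(v)}v-\frac{\varrho(v')}{v'}\Bigr\}=0 .
\]
So $\varrho(v)$ is proportional to $v$. But $\varrho(v)\to\|g(\theta,0)\|^2_{\Sigma^{-1}}$ as $v\to0$, whence $g(\theta,0)=0$.

(ii) Take $\theta\ne0$. The two risks are $\kappa\|\theta\|^2_{\Sigma^{-1}}$ and $pm\,\kappa\tau^2$, so $\kappa$, $\tau^2$ and $\kappa\tau^2$ are all affine. A product of two affine functions on a segment is affine only if one of them is constant. Hence $\kappa$ takes the same value at any two laws with different $\tau^2$. Two laws with the same $\tau^2$ can be compared through a third.
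\end{proof}

If $\kappa L$ is also required to be invariant under linear transformations of the responses with determinant one, then $\kappa$ in (ii) is constant, since these transformations act transitively on the matrices $\Sigma$ satisfying \eqref{eq:det}.

The obstruction in Theorem \ref{thm:scale} is due to the generator being unknown. Suppose now that $W=\tau\sqrt VN$, where $N$ is standard Gaussian and $\tau$ is unknown. The variable $V>0$ is independent of $N$ and has a known law, with $\E[V]=1$ and $\E[V^{-1}]<\infty$. Assume that some finite signed measure $\mu$ on $[1,\infty)$ satisfies
\begin{equation}\label{eq:mu}
\E[V\phi(V)]=\int\E[\phi(cV)]\,\mu(dc)\qquad\text{for all bounded measurable }\phi .
\end{equation}
Then $\Es$ is an average of expectations at higher noise levels, and these levels can be reached by adding residuals to $Z$. Adding noise in order to estimate a risk is the idea of the coupled bootstrap of \cite{olt}, where the variance is known. \cite{fgrs} use couplings with the law underlying $\Es$, the zero-bias transform, to bound the bias of Stein's risk estimate.

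\begin{thm}[Unbiased estimator of $L/\tau^2$ for a known mixing law]\label{thm:known}
Assume \eqref{eq:mu} and $n>2p+m+1$, and let $g=g(Z)$ be Lipschitz. Let $U_1$ consist of the first $p$ rows of $U$ and $U_2$ of the others. Put $S_2=U_2^tU_2$ and $Z_c=Z+\sqrt{c-1}\,U_1$. Then, for all $\beta$, $\tau$ and $\Sigma$,
\[
\delta_\mu=\int\Bigl\{pm+2(\dv g)(Z_c)+\frac{n-2p-m-1}{c}\,\|g(Z_c)\|^2_{S_2^{-1}}\Bigr\}\,\mu(dc)
\]
is integrable and has mean $\E[L/\tau^2]$.
\end{thm}

\begin{proof}
Given $V$, the pair $(Z_c,\sqrt c\,U_2)$ follows the Gaussian canonical model with $n-2p$ residual rows and row covariance $cV\tau^2\Sigma$. By Stein's identity and the formula for the mean of an inverse Wishart matrix, the integrand has conditional mean $\phi(cV)$. Here $\phi(v)=\varrho(v\tau^2)/(v\tau^2)$, with $\varrho$ as in the previous proof.

As $g$ is Lipschitz and $c\ge1$, the conditional mean of the absolute value of the integrand is at most $C\{1+(cV)^{-1}\}\le C(1+V^{-1})$. Fubini's theorem therefore applies, and \eqref{eq:mu} extends to this $\phi$ by dominated convergence. We obtain
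\[
\E[\delta_\mu]=\E[V\phi(V)]=\E[\varrho(V\tau^2)]/\tau^2=\E[L/\tau^2].\qedhere
\]
\end{proof}

\begin{remark}[Examples]
For Student errors, $V=(\nu-2)/\chi^2_\nu$ with $\nu>2$, and $\E[V\phi(V)]=\E[\phi((\nu-2)/\chi^2_{\nu-2})]$. A $\chi^2_{\nu-2}$ variable is distributed as the product of a $\chi^2_\nu$ variable and an independent ${\rm Beta}(\nu/2-1,1)$ variable. Hence \eqref{eq:mu} holds with $\mu(dc)=(\nu/2-1)\,c^{-\nu/2}dc$. If $\log V$ is Gaussian with variance $s^2$, it holds with $\mu$ the unit mass at $e^{s^2}$.
\end{remark}

\section{Discussion}

We have shown that the robustness of $C_p$ under spherical symmetry extends to elliptical errors with an unknown scale matrix, without weakening the notion of unbiasedness. Once the scale matrix is normalized by its determinant, a single statistic is unbiased for the invariant loss under all generators. This remains true when the regression estimator uses the residuals in an arbitrary Lipschitz way, and for $m\ge2$ it holds down to the smallest possible sample size.

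Some questions remain. For $m\ge3$ and estimators that depend on the residuals, the operator $K$ is given by a Fourier multiplier, and we have not studied its numerical evaluation. Condition \eqref{eq:mu} is only sufficient, and we have not characterized the known generators for which $L/\tau^2$ can be estimated without bias. Finally, unbiased estimators of loss are often inadmissible \citep{johnstone}. Since both sides of the identities in Theorem \ref{thm:id} are taken under the sampling distribution, they may help to construct improvements that need no bound on $F/f$.

\end{document}
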